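# Gradient Descent Calibrates Two-Layer Networks at the Optimal Rate $1/\log^* T$

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained with the cross-entropy loss are often calibrated, even on subpopulations, long before they are close to the Bayes predictor. The leading explanation assumes global optimization over networks of unrestricted depth, and it leaves open whether gradient descent on a standard architecture has this property. In this paper, we answer the question for two-layer ReLU networks, with no assumption on the labels, the input distribution on the sphere, or the dimension. Divide training into eras, each ending at the exponential of its starting time. We prove that the largest smooth multicalibration errors of the eras have a bounded sum, provided that the width and sample size are polynomially large in the number of steps $T$. The error is therefore $O(1/\log^* T)$ throughout most eras. We then show that this rate is optimal, even for ordinary calibration. Both bounds also hold for global minimizers of the population loss under a norm constraint. Thus, for two-layer networks, calibration error $\epsilon$ can require resources that grow as a tower of height $\Theta(1/\epsilon)$, and optimal feature learning does not reduce this cost.

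## 1 Introduction

Neural networks are widely used to predict probabilities. A predictor is *calibrated* if, among the inputs that receive the value $p$, a fraction $p$ has label one. It is *multicalibrated* if this also holds within each of a family of subpopulations (Hébert-Johnson et al., 2018). Networks that overfit can be badly miscalibrated (Guo et al., 2017). Otherwise they are often calibrated, and even multicalibrated, without any correction (Carrell et al., 2022; Hansen et al., 2024). Properness of the loss does not explain this, because the trained network may be far from the Bayes predictor.

Błasiok et al. (2023b) proposed an explanation. A predictor is nearly calibrated exactly when Lipschitz post-processing can barely reduce its loss, and a well-trained network plausibly has this property. Błasiok et al. (2024) made this rigorous for global minimizers. For all but $O(k/\epsilon^2)$ sizes, the network of a given size with the least square loss is $\epsilon$-multicalibrated against networks of size $k$. Their proof appends the post-processing to the network, so it needs a class in which depth can grow. It does not concern a training algorithm.

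Existing analyses of gradient descent on shallow networks instead rely on the target being learnable. Ji et al. (2021) deduce calibration from convergence to the Bayes risk, at a rate that depends on the complexity of the target. Futami and Nitanda (2025) use a margin condition. This leaves the following question.

> Does plain gradient descent on a two-layer network produce calibrated predictions on every distribution, including those it cannot learn? If so, how long does it take?

We show that the answer is yes and determine the rate. The paper makes three contributions.

1. We prove a multicalibration guarantee for gradient descent that is free of both the distribution and the dimension. For every $\epsilon$, all iterates are $\epsilon$-multicalibrated outside $O(1/\epsilon)$ eras of the form $[\mathsf T,2^{\mathsf T})$. No regularization or post-processing is used.
2. We construct distributions on which every iterate in $\Omega(1/\epsilon)$ consecutive eras has calibration error at least $\epsilon$. Hence the worst-case rate is $\Theta(1/\log^*T)$.
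3. We prove the same two bounds for norm-constrained global minimizers. The lower bound also covers weight decay, and size constraints with polynomially bounded weights. At depth two, the number of exceptional sizes can therefore be of tower type.

## 2 Related Work

We use the smooth calibration error of Kakade and Foster (2008). Błasiok et al. (2023a) showed that it is equivalent, up to constants, to the lower distance from calibration. Gopalan et al. (2022) studied its multi-group version. Fujisawa and Futami (2025) bounded it for regularized empirical risk minimization under assumptions on the model class. Another line of work obtains multicalibration from boosting procedures designed for that purpose (Hébert-Johnson et al., 2018; Haimovich et al., 2026; Ye and Li, 2026; Globus-Harris and Livni Navon, 2026). We study an unmodified training algorithm.

Our upper bound shares with Błasiok et al. (2024) the idea of charging failures to decreases of a bounded loss. It also uses the fact that the residual of gradient descent becomes orthogonal to simple functions whatever the labels are. Cao et al. (2019) proved a statement of this kind for the square loss and the leading eigenfunctions of the neural tangent kernel (NTK) of Jacot et al. (2018). Dimension-free polynomial approximation inside a kernel space goes back to Shalev-Shwartz et al. (2011) and Zhang et al. (2016). Our passage to finite width samples an infinite-width solution, as in Ji and Telgarsky (2020).

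Our lower bound rests on the difficulty of computing a nonlinear function of an inner product at depth two (Daniely, 2017). We combine symmetrization (Minsky and Papert, 1969) with a rare, widely spread component of the data. Heavy tails are a classical obstruction to polynomial approximation, used in learning theory by Bun and Steinke (2015). The resulting tower is reminiscent of the bound of Gowers (1997) for the regularity lemma.

## 3 Preliminaries

### 3.1 Notation

Let $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=0$, and let $\psi(z)=1/(1+e^{-z})$. The letter $C$ denotes an absolute constant that may change from line to line. Two functions are *within $\epsilon$* of each other if they differ by at most $\epsilon$ everywhere on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$.

Set $\mathsf T_0=1$ and $\mathsf T_{j+1}=2^{\mathsf T_j}$, so that $\log^*\mathsf T_j=j$. The $j$-th *era* is $I_j=\{t\in\mathbb N:\mathsf T_j\le t<\mathsf T_{j+1}\}$.

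### 3.2 Problem Setup

Let $\mathcal D$ be any distribution on $\mathbb S^d\times\{0,1\}$. The logistic loss and the population loss are
$$\ell(z,y)=\log(1+e^z)-yz,\qquad L(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y).$$
To include biases, write $\tilde x=(x,1)/\sqrt2$. For an even width $m$, the network is
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w_r,\tilde x\rangle).$$
Its hidden layer is trained on $n$ independent examples from $\mathcal D$.

**Algorithm 1 (gradient descent from symmetric Gaussian initialization).**

1. For $r\le m/2$, independently draw $w_r^{(0)}=w_{r+m/2}^{(0)}\sim N(0,I)$. Set $a_r=1$ and $a_{r+m/2}=-1$.
2. For $t=0,\dots,T-1$, set $W^{(t+1)}=W^{(t)}-\frac1n\sum_{i=1}^n\nabla_W\ell(f_{W^{(t)}}(x_i),y_i)$.
3. The predictor at step $t$ is $\hat p_t=\psi\circ f_{W^{(t)}}$.

### 3.3 Calibration and Multicalibration

Subpopulations are described by deep networks of arbitrary width. Fix a depth $h\ge1$ and a weight bound $A\ge2$, and define
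$$\mathcal N_0=\{\langle w,\tilde x\rangle:\|w\|_2\le1\},\qquad \mathcal N_{l+1}=\Big\{\sum_i b_i\,\sigma(g_i):g_i\in\mathcal N_l,\ \sum_i|b_i|\le A\Big\}.$$
Let $\mathcal G$ consist of the functions in $\mathcal N_h$ with values in $[-1,1]$. It contains the constant $1$. Let $\mathcal U$ be the set of 1-Lipschitz maps $[0,1]\to[-1,1]$. The smooth multicalibration error of $p:\mathbb S^d\to[0,1]$ is
$$\mathrm{MC}(p)=\sup_{u\in\mathcal U,\ c\in\mathcal G}\big|\mathbb E\big[(y-p(x))\,u(p(x))\,c(x)\big]\big|.$$
Restricting to $c=1$ gives the smooth calibration error $\mathrm{CE}(p)\le\mathrm{MC}(p)\le1$. Both errors are 2-Lipschitz in $p$ for the $L^1(\mathcal D)$ norm.

### 3.4 Neural Tangent Kernel and Variation Norm

With $\rho=\langle\tilde x,\tilde x'\rangle=(1+\langle x,x'\rangle)/2$, the NTK of the network is
$$\kappa(x,x')=\rho\,\mathbb E_{w\sim N(0,I)}\big[\sigma'(\langle w,\tilde x\rangle)\sigma'(\langle w,\tilde x'\rangle)\big]=\frac\rho4+\frac{\rho\arcsin\rho}{2\pi}.$$
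Appendix A shows that $\kappa(x,x')=\sum_{k\ge0}\beta_k\langle x,x'\rangle^k$, where
$$\sum_k\beta_k\le1,\qquad \beta_k\ge C^{-k-1},\qquad\sum_{k>M}\beta_k\le CM^{-1/2}.\tag{3.1}$$
We write $\|\cdot\|_{\mathcal H}$ for the norm of its reproducing kernel Hilbert space.

Networks with freely learned features are measured by the variation norm (Bach, 2017):
$$\|f\|_{\mathcal V}=\inf\Big\{|\mu|(\mathbb S^{d+1}):f(x)=\int\sigma(\langle w,\tilde x\rangle)\,d\mu(w)\Big\}.$$
This is the penalty induced by weight decay on both layers at unrestricted width. The infimum is attained, and the balls of this norm are compact in the uniform topology.

Below, $\|\cdot\|$ stands for either $\|\cdot\|_{\mathcal H}$ or $\|\cdot\|_{\mathcal V}$. In both cases $\|f\|_\infty\le\|f\|$.

## 4 Main Results

We begin with upper bounds that hold for every distribution. We then give a lower bound for all approximate loss minimizers, and combine the two to obtain the optimal rate.

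### 4.1 Calibration Analysis of Gradient Descent

**Theorem 4.1.** There is a constant $C_{\mathcal G}$, depending only on $h$ and $A$, with the following property. Let $d$ and $\mathcal D$ be arbitrary, let $\delta\in(0,1)$, and suppose that $m\ge CT^{14}\delta^{-4}$ and $n\ge CT^6\delta^{-2}$. Then, with probability at least $1-\delta$,
$$\sum_{j:\,\mathsf T_j\le T}\ \max_{t\in I_j,\ t\le T}\mathrm{MC}(\hat p_t)\le C_{\mathcal G}.$$

In particular, at most $C_{\mathcal G}/\epsilon$ eras contain an iterate with error above $\epsilon$. This cannot be deduced from convergence to the Bayes risk, which has no distribution-free rate.

The same conclusion holds when the features are optimized globally.

**Theorem 4.2.** For each integer $t\ge1$, let $f_t^\star$ minimize $L$ subject to $\|f\|_{\mathcal V}\le t$. For every $d$ and $\mathcal D$,
$$\sum_{j\ge0}\max_{t\in I_j}\mathrm{MC}(\psi\circ f^\star_t)\le C_{\mathcal G}.$$

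The post-processing argument of Błasiok et al. (2023b, 2024) charges an error $\epsilon$ to a loss decrease of order $\epsilon^2$, so it would allow $O(1/\epsilon^2)$ exceptional eras. We compare each predictor with both an earlier and a later one. This charges the error to a loss decrease of order $\epsilon$, which gives the sharp count.

**Remark 4.3.** Theorem 4.1 also holds for the error on any fixed training set, with no condition on $n$. Take $\mathcal D$ to be the empirical distribution. The sampling error in Appendix C.4 is then zero.

### 4.2 A Lower Bound for Loss Minimization

Fix $\alpha\in(0,1]$. We call $f$ *$\alpha$-efficient at scale $t$* if
$$\|f\|\le t\qquad\text{and}\qquad L(f)\le\inf_{\|g\|\le t^\alpha}L(g)+t^{-\alpha}.$$
Such a function only has to compete with functions of polynomially smaller norm.

**Theorem 4.4.** There is an absolute constant $c_0>0$ such that, for every $\alpha$, every $j\ge j_0(\alpha)$ and every integer $1\le J\le j$, some distribution in dimension $d\le\mathsf T_{j+J}^5$ has the following property. For either norm and every $t\in[\mathsf T_j,\mathsf T_{j+J}]$, every $f$ that is $\alpha$-efficient at scale $t$ satisfies
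$$\mathrm{CE}(\psi\circ f)\ge c_0/J.$$

Taking $J=1$ shows that any prescribed late era can have constant error throughout. The exceptional eras must therefore depend on the distribution.

**Remark 4.5.** The theorem covers the usual forms of capacity control.

- The function $f_t^\star$ is 1-efficient at scale $t$.
- A minimizer of $L(f)+\|f\|_{\mathcal V}/t$ is $\frac12$-efficient at scale $t$.
- A best network with $k$ neurons, hidden weights of norm at most $1$ and output weights of magnitude at most $k$ is $\frac18$-efficient at scale $k^2$. Indeed, sampling $k$ neurons approximates any $g$ with $\|g\|_{\mathcal V}\le k^{1/4}$ to accuracy $k^{-1/4}$ in $L^2(\mathcal D)$.

### 4.3 The Optimal Rate

**Corollary 4.6.** Let $J$ be sufficiently large, let $T=\mathsf T_{2J}$, and take $m,n$ as in Theorem 4.1. Each statement below holds with probability at least $1-\delta$.

1. For every distribution, $\mathrm{MC}(\hat p_t)\le20C_{\mathcal G}/\log^*T$ throughout at least nine tenths of the eras $I_J,\dots,I_{2J-1}$.
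2. For some distribution, $\mathrm{CE}(\hat p_t)\ge c_0/\log^*T$ at every step of all these eras.

Both statements hold deterministically with $\psi\circ f_t^\star$ in place of $\hat p_t$.

**Remark 4.7.** Apart from the passage to finite width, the proofs use the kernel only through (3.1). They therefore apply to population kernel gradient descent with the normalized ReLU NTK of any fixed depth on the inputs $\tilde x$. Appendix A verifies (3.1) for these kernels, with constants depending on the depth.

## 5 Conclusion

We have shown that gradient descent multicalibrates two-layer ReLU networks on every distribution, outside $O(1/\epsilon)$ exceptional eras, and that this count is optimal. Global loss minimization obeys the same law. Polynomial distribution-free guarantees must therefore use something beyond loss minimization at depth two, such as additional layers. Our analysis of the training trajectory is in the kernel regime, and the hard distributions have dimension polynomial in $T$. We do not determine the optimal rate in fixed dimension.

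## Appendix A: A Review of Standard Facts

**Logistic loss.** The loss is nonnegative, 1-Lipschitz in $z$ and affine in $y\in[0,1]$, and $\ell(z,\frac12)\ge|z|/2$. By direct calculation and Pinsker's inequality,
$$\ell(z,y)-\ell(z',y)-(\psi(z')-y)(z-z')=\mathrm{KL}\big(\psi(z')\,\|\,\psi(z)\big)\ge2(\psi(z)-\psi(z'))^2.\tag{A.1}$$

**Gradient steps.** Let $\Psi$ be a convex function on a Hilbert space with $\frac14$-Lipschitz gradient. The map $v\mapsto v-\nabla\Psi(v)$ is nonexpansive and decreases $\Psi$ by at least $\frac78\|\nabla\Psi(v)\|^2$.

**Polynomials.** Let $P$ have degree at most $k$, and take all norms on $[-\frac12,\frac12]$. Expansion in Legendre polynomials gives $\|P\|_\infty\le(k+1)^2\|P\|_1$. Markov's inequality gives $\|P'\|_\infty\le2k^2\|P\|_\infty$. Hence
$$\|P''\|_\infty\le4(k+1)^6\|P\|_1.\tag{A.2}$$

**The kernel.** We have $\arcsin\rho=\sum_kb_k\rho^{2k+1}$ with $b_k\ge(2k+1)^{-2}$. Thus all $\beta_k$ are nonnegative, their sum is $\frac12$, and the term $\rho^{2k+2}$ contributes at least $b_k4^{-k-1}/(2\pi)$ to $\beta_k$. Since $\arcsin$ is $\frac12$-Hölder,
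$$(1-e^{-1})\sum_{k>M}\beta_k\le\sum_k\beta_k\big(1-(1-1/M)^k\big)\le CM^{-1/2}.$$
This proves (3.1). The space $\mathcal H$ consists of the functions $\sum_k\sqrt{\beta_k}\langle B_k,x^{\otimes k}\rangle$, and its squared norm is the least value of $\sum_k\|B_k\|_F^2$ among such representations.

For deeper networks, the NTK satisfies (Bietti and Mairal, 2019)
$$\Sigma_0=\Theta_0=\rho,\qquad\Sigma_l=k_1(\Sigma_{l-1}),\qquad\Theta_l=\Theta_{l-1}k_0(\Sigma_{l-1})+\Sigma_l.$$
Here $k_0(\rho)=\frac12+\frac1\pi\arcsin\rho$, and $k_1$ is its antiderivative with $k_1(0)=1/\pi$. Both have nonnegative Taylor coefficients, so $\Theta_l$ dominates $2^{2-l}\kappa$ coefficientwise for $l\ge1$. Since $k_1$ is Lipschitz, $\Theta_l$ is $\frac12$-Hölder. Hence $\Theta_l/(l+1)$ satisfies (3.1).

## Appendix B: Proof of Main Theorems

### B.1 Auxiliary Lemmas

The four lemmas below are proved in Appendix C. Define the *kernel iterates* by $g_0=0$ and $g_{t+1}=g_t-\nabla L(g_t)$, where the gradient in $\mathcal H$ is
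$$\nabla L(g)=\mathbb E\big[(\psi(g(x))-y)\,\kappa(x,\cdot)\big].$$

**Lemma B.1.** Let $f_t=g_t$ with the norm $\|\cdot\|_{\mathcal H}$, or let $f_t=f_t^\star$ with the norm $\|\cdot\|_{\mathcal V}$. Put $p_t=\psi\circ f_t$ and $L_t=L(f_t)$. For integers $1\le s\le t$:

(i) $L_t\le\log2$, and $f_t$ is $\frac14$-efficient at scale $t$;

(ii) $|\mathbb E[(y-p_t)g]|\le\|g\|/\sqrt t$ for every $g$;

(iii) $\mathbb E(p_t-p_s)^2\le2(L_s-L_t)$.

The next lemma shows that post-processing costs at most one exponential in norm. For a polynomial $P(x)=\sum_k\langle B_k,x^{\otimes k}\rangle$ with symmetric tensors $B_k$, put $\|P\|_*=\sum_k\|B_k\|_F$. This norm is submultiplicative. Define
$$\mathcal P(s)=\{P:\deg P\le s,\ \|P\|_*\le e^s\}.$$

**Lemma B.2.** The following hold for all $s\ge2$ and either norm.

(i) Every $P\in\mathcal P(s)$ is within $1/s$ of some $g$ with $\|g\|\le\exp(s^C)$.

(ii) Let $P\in\mathcal P(s)$ with $\|P\|_\infty\le s$, and let $\phi$ be 1-Lipschitz with $|\phi(0)|\le1$. Then $\phi\circ P$ is within $1/s$ of $\mathcal P(s^C)$.

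(iii) Every $f$ with $\|f\|\le s$ is within $1/s$ of $\mathcal P(s^C)$.

(iv) If $\|f\|\le s$, $u\in\mathcal U$ and $c\in\mathcal G$, then $u(\psi(f))\,c$ is within $1/s$ of some $g$ with $\|g\|\le\exp(s^{C'})$. The constant $C'$ depends only on $h$ and $A$.

For the lower bound, fix $2D$ coordinates of $\mathbb R^{d+1}$. For $\tau\in[-1,1]$, let $\mu_\tau$ be the law of the unit vector that equals $(\xi,\zeta)/\sqrt{2D}$ on these coordinates and zero elsewhere. Here the $D$ pairs $(\xi_i,\zeta_i)\in\{\pm1\}^2$ are independent, with probabilities $(1+\tau\xi_i\zeta_i)/4$.

**Lemma B.3.** Let $t\ge2$, $\|f\|\le t$ and $F(\tau)=\int f\,d\mu_\tau$. For $|\tau|\le\frac12$,
$$|F(\tau)-F(0)|\le Ct|\tau|,\qquad|F''(\tau)|\le C(\log t)^6\Big(1+\int_{-1/2}^{1/2}|F|\Big).$$

**Lemma B.4.** Under the conditions of Theorem 4.1, with probability at least $1-\delta$, we have $\mathbb E_x|f_{W^{(t)}}(x)-g_t(x)|\le1/T$ for all $t\le T$.

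### B.2 Proof of Theorems 4.1 and 4.2

Take either path in Lemma B.1. Fix $u\in\mathcal U$ and $c\in\mathcal G$, and write $v_a=u(p_a)\,c$. Choose $C_1=C_1(h,A)$ such that $\exp(a^{C_1})\ge a^2\exp(2a^{C'})$ for all $a\ge2$. Lemmas B.2(iv) and B.1(ii) give
$$\big|\mathbb E[(y-p_b)v_a]\big|\le2/a\qquad\text{whenever }a\ge2\text{ and }b\ge\exp(a^{C_1}).\tag{B.1}$$

Let $s\ge2$, $t\ge\exp(s^{C_1})$ and $t'\ge\exp(t^{C_1})$. We use the identity
$$\mathbb E[(y-p_t)v_t]=\mathbb E[(y-p_t)v_s]+\mathbb E[(y-p_{t'})(v_t-v_s)]+\mathbb E[(p_{t'}-p_t)(v_t-v_s)].$$
By (B.1), the first two terms have total magnitude at most $6/s$. Since $|v_t-v_s|\le|p_t-p_s|$, Lemma B.1(iii) bounds the magnitude of the third by
$$\tfrac12\mathbb E(p_{t'}-p_t)^2+\tfrac12\mathbb E(p_t-p_s)^2\le L_s-L_{t'}.$$
Taking the supremum over $u$ and $c$ yields
$$\mathrm{MC}(p_t)\le L_s-L_{t'}+6/s.\tag{B.2}$$

For large $a$ we have $2^{2^a}\ge\exp(a^{C_1})$. So there is $j_1=j_1(h,A)$ such that, for all $j\ge j_1$ and $t\in I_j$, inequality (B.2) applies with $s=\mathsf T_{j-2}$ and $t'=\mathsf T_{j+3}$. The losses telescope, and we obtain
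$$\sum_{j\ge0}\max_{t\in I_j}\mathrm{MC}(p_t)\le j_1+5\log2+6\sum_{j\ge0}\mathsf T_j^{-1}.$$
For $f_t=f_t^\star$, this is Theorem 4.2. For $f_t=g_t$, Lemma B.4 gives $|\mathrm{MC}(\hat p_t)-\mathrm{MC}(p_t)|\le2/T$ for $t\le T$. At most $T$ eras are involved, so Theorem 4.1 follows. The finite network is never run to the comparison time $t'$. ∎

### B.3 Proof of Theorem 4.4

The distribution is a mixture of blocks, each with a scale $s$. A block contains a feature that can be computed at norm polynomial in $s$. Calibrating that feature requires norm exponential in a power of $s$. We space the scales so that many blocks are always between these two stages.

Put $K=5\cdot10^6$. All $o(\cdot)$ terms refer to $j\to\infty$ with $\alpha$ fixed, uniformly in $J$, $t$ and $f$.

**Step 1: the distribution.** Let $\Gamma$ be the union of the forward orbits, under $z\mapsto2^z$, of the points $2+2i/K$ for $0\le i<K$. This map at least doubles distances on $[2,\infty)$, so the gaps in $\Gamma$ tend to infinity. Set
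$$\mathcal S=\Gamma\cap[\mathsf T_{j-1},\mathsf T_{j+J}),\qquad N=|\mathcal S|=K(J+1).$$
Since $J\le j$, we have $Ns^{-1/4}=o(1/N)$ for every $s\in\mathcal S$.

Give each $s\in\mathcal S$ its own $2D$ coordinates, where $D=\lceil s^4\rceil$. The total dimension is at most $\mathsf T_{j+J}^5$ for large $j$. The distribution $\mathcal D_s$ on these coordinates has two parts.

- *Main part*, with probability $1-s^{-3/2}$. Draw $z$ uniformly from $\{\pm1,\pm2\}$. Given $z$, independently draw $x\sim\mu_{z/s}$ and $y\sim\mathrm{Bernoulli}(\eta(z))$. Here $\eta(z)=34/45$ for $z>0$ and $\eta(z)=11/45$ for $z<0$.
- *Rare part*, with probability $s^{-3/2}$. Draw $\tau$ uniformly from $[-\frac12,\frac12]$, draw $x\sim\mu_\tau$, and let $y$ be an independent fair bit.

Let $\mathcal D$ be the uniform mixture of the $\mathcal D_s$, and let $L^s$ denote the loss on $\mathcal D_s$. In the coordinates of block $s$, define
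$$Z_s(x)=2s\sum_{i=1}^Dx_ix_{D+i}.$$
This function vanishes on the other blocks and satisfies $|Z_s|\le s$ on the sphere. Under $\mu_{z/s}$, it has mean $z$ and variance at most $s^2/D\le s^{-2}$.

**Step 2: three types of blocks.** For large $j$, we have $Z_s\in\mathcal P(s)$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$. By Lemma B.2(ii) and (i), $\mathrm{clip}(Z_s)$ is within $2/s$ of a function of norm at most $\exp(s^{C_2})$, where $C_2$ is absolute.

Fix $t$ and an $\alpha$-efficient $f$ at scale $t$, and write $p=\psi\circ f$. Put $\lambda=\log_2t$ and $Q=\max\{24,10/\alpha,2C_2\}$. We classify the blocks and assign each a reference logit $\phi_s$.

| Type | Range of $s$ | $\phi_s(z)$ |
|---|---|---|
| finished | $s<\lambda^{1/Q}$ | $\log(34/11)\,\mathrm{clip}(z)$ |
| active | $\lambda^Q<s<t^{1/Q}$ | $z\log2$ |
| unseen | $s>t^Q$ | $0$ |

Call the remaining blocks exceptional, and set $\phi_s=0$ for them.

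The map $\log_2\log_2$ sends $\mathcal S$ into $\Gamma\cap[\mathsf T_{j-3},\infty)$. It sends any interval $[b^{1/Q},b^Q]$ with $b>1$ to an interval of length $2\log_2Q$. So, for large $j$, at most two blocks are exceptional. Each of the $K$ orbits meets $[\lambda,t)$ exactly once, at a point of $\mathcal S$. Hence at least $K-2$ blocks are active.

Let $q_s=\psi\circ\phi_s$ and $R_s=\mathbb E_z\,\ell(\phi_s(z),\eta(z))$. The function $\eta-q_s$ is always odd. It is zero on a finished block. On an active block, $q_s(1)=2/3$ and $q_s(2)=4/5$, so
$$\eta(1)-q_s(1)=\tfrac4{45},\qquad\eta(2)-q_s(2)=-\tfrac2{45}.$$
There, $\eta-q_s$ is orthogonal to every affine function of $z$. In all cases $\mathbb E_z[(\eta-q_s)\phi_s]=0$, and (A.1) then gives $R_s\le\log2$.

**Step 3: an upper bound on the loss.** Start from $\sum_s\phi_s(Z_s)$ and replace each finished term by its approximation from Step 2. Call the result $g$.

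A product of two coordinates has norm at most $C$ (Appendix C.2), so $\|Z_s\|\le Cs^5$. Therefore, for large $j$,
$$\|g\|\le CN\big(t^{5/Q}+e^{\sqrt\lambda}\big)\le t^\alpha.$$
On block $s$, the function $g$ equals $\phi_s(Z_s)$ up to $o(1/N)$. On the main part, $\mathbb E|\phi_s(Z_s)-\phi_s(z)|\le2/s$. The rare part contributes $O(s\cdot s^{-3/2})$ to the loss. Hence $L^s(g)\le R_s+o(1/N)$, and efficiency gives
$$\sum_sL^s(f)\le\sum_sR_s+o(1).\tag{B.3}$$
In particular, $L^s(f)\le N$ for every $s$.

**Step 4: the predictions are close to the reference values.** Let $\Delta_s=\mathbb E(p(x)-q_s(z))^2$ on the main part of block $s$. Let $F$ be as in Lemma B.3 for this block. By (A.1), the loss of $f$ on the main part is at least
$$R_s+2\Delta_s+\Lambda_s,\qquad\text{where }\Lambda_s=\mathbb E_z\big[(q_s(z)-\eta(z))F(z/s)\big].$$
We claim that $\Lambda_s=o(1/N)$ on every non-exceptional block.

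On a finished block, $\Lambda_s=0$. On an unseen block, we may subtract $F(0)$ from $F$, and Lemma B.3 gives $|\Lambda_s|\le Ct/s\le Cs^{-1/2}$.

On an active block, the rare part gives
$$N\ge L^s(f)\ge\tfrac12s^{-3/2}\int_{-1/2}^{1/2}|F|.$$
In $\Lambda_s$ we may subtract the first-order Taylor polynomial of $F$ at zero. Lemma B.3 and $s>\lambda^{24}$ then give
$$|\Lambda_s|\le2s^{-2}\sup_{|\tau|\le1/2}|F''(\tau)|\le CN\lambda^6s^{-1/2}\le CNs^{-1/4}.$$
This proves the claim.

Thus $L^s(f)\ge R_s+2\Delta_s-o(1/N)$ on non-exceptional blocks. On exceptional blocks, $L^s(f)\ge0\ge R_s-\log2$. Comparing with (B.3), we get
$$\sum_{s\text{ non-exceptional}}\Delta_s\le\log2+o(1)\le1.\tag{B.4}$$

**Step 5: a test function.** Let $u(p)=\max\{0,\frac1{24}-|p-\frac23|\}$. We bound $\mathbb E[(y-p)u(p)]=\mathbb E[(\eta(z)-p)u(p)]$ on each main part.

On a finished or unseen block, $q_s$ takes values in $\{11/45,1/2,34/45\}$. These are all at distance at least $1/12$ from $2/3$. So $u(p)\ne0$ implies $|p-q_s|\ge1/24$, and the expectation is at least $-24\Delta_s$.

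On an active block,
$$\mathbb E_z[(\eta-q_s)u(q_s)]=\tfrac14\cdot\tfrac4{45}\cdot\tfrac1{24}=\tfrac1{1080}=:\gamma.$$
The map $p\mapsto(\eta-p)u(p)$ is 2-Lipschitz, and $2|p-q_s|\le\gamma/2+2(p-q_s)^2/\gamma$. So the expectation is at least $\gamma/2-2\Delta_s/\gamma$.

The exceptional blocks and all the rare parts change the sum over blocks by at most $2/24+o(1)$. By (B.4),
$$N\,\mathbb E_{\mathcal D}[(y-p)u(p)]\ge\frac{(K-2)\gamma}2-\frac2\gamma-1\ge1.$$
Hence $\mathrm{CE}(p)\ge1/N\ge c_0/J$ with $c_0=1/(2K)$. ∎

### B.4 Proof of Corollary 4.6

Here $\log^*T=2J$. By Theorem 4.1, at most $J/10$ eras contain an error above $10C_{\mathcal G}/J$. This gives the first statement.

For the second, apply Theorem 4.4 with $j=J$ and $\alpha=\frac14$ to the kernel iterates, which are efficient by Lemma B.1(i). Lemma B.4 then gives
$$\mathrm{CE}(\hat p_t)\ge c_0/J-2/T\ge c_0/(2J).$$
The statements for $f_t^\star$ follow directly from Theorems 4.2 and 4.4. ∎

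## Appendix C: Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

*Kernel iterates.* Write $G_t=\nabla L(g_t)$. Since $\|G_t\|\le1$, we have $\|g_t\|\le t$. The loss is convex on $\mathcal H$ with $\frac14$-Lipschitz gradient. By Appendix A, the sequence $\|G_t\|=\|g_{t+1}-g_t\|$ is nonincreasing, and $L_t-L_{t+1}\ge\frac78\|G_t\|^2$. Since $L_0=\log2$, it follows that $\|G_t\|^2\le1/t$. This proves (ii).

For any $g$, convexity and the descent inequality give
$$L_{i+1}-L(g)\le\langle G_i,g_i-g\rangle-\tfrac12\|G_i\|^2=\tfrac12\big(\|g_i-g\|^2-\|g_{i+1}-g\|^2\big).$$
Summing and using monotonicity gives $L_t\le L(g)+\|g\|^2/(2t)$, which proves (i). Finally, (A.1) gives
$$2\,\mathbb E(p_t-p_s)^2\le L_s-L_t+\|G_t\|\,\|g_t-g_s\|\le L_s-L_t+\sum_{i=s}^{t-1}\|G_i\|^2\le\tfrac{15}7(L_s-L_t).$$
This proves (iii).

*Minimizers.* Part (i) is immediate. The optimality condition is
$$\mathbb E[(p_t-y)(g-f_t^\star)]\ge0\qquad\text{for all }\|g\|\le t.$$
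Since $(y-\psi(z))z\le1$ for all $z$ and $y\in\{0,1\}$, we get $\mathbb E[(y-p_t)g]\le1$ on this ball. Scaling and symmetry give (ii). Taking $g=f_s^\star$ and using (A.1) gives (iii). ∎

### C.2 Proof of Lemma B.2

(i) For $\mathcal H$, (3.1) gives $\|P\|_{\mathcal H}\le\sum_k\beta_k^{-1/2}\|B_k\|_F\le C^{s+1}e^s$.

For $\mathcal V$, we first bound monomials. A twice continuously differentiable $\phi$ on $[-1,1]$ satisfies
$$\phi(z)=\phi(-1)+\phi'(-1)\sigma(z+1)+\int_{-1}^1\phi''(b)\sigma(z-b)\,db.$$
Hence $\|\langle v,x\rangle^k\|_{\mathcal V}\le C(k+1)^2$ when $\|v\|_2\le1$. With independent random signs $\epsilon_i$, polarization gives
$$z_1\cdots z_k=\frac1{k!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_k\Big(\sum_i\epsilon_iz_i\Big)^k\Big].$$
So a monomial of degree $k$ in orthonormal coordinates has variation norm at most $C(k+1)^2e^k$. In particular, a product of two coordinates has norm at most $C$ in both spaces.

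Next we reduce the number of variables. Put $\epsilon=e^{-s}/s^2$. View each nonzero $B_k$ with $k\ge1$ as a linear map from vectors to tensors of order $k-1$. Let $E$ be the span, over all such $k$, of the right singular vectors with singular value at least $\epsilon\|B_k\|_F$. Then $\dim E\le s/\epsilon^2$.

Let $\Pi$ be the orthogonal projection onto $E$. Replacing $x$ by $\Pi x$ in one tensor slot at a time gives
$$|P(x)-P(\Pi x)|\le s\epsilon\|P\|_*\le1/s.$$
In an orthonormal basis of $E$, the absolute values of the coefficients of $P\circ\Pi$ sum to at most $(s/\epsilon^2)^{s/2}e^s$. The monomial bound now gives $\|P\circ\Pi\|_{\mathcal V}\le\exp(Cs^2)$.

(ii) Let $M=\lceil s^4\rceil$ and consider the Bernstein polynomial
$$\sum_{k=0}^M\phi\Big(-s+\frac{2sk}M\Big)\binom Mk\Big(\frac{1+P/s}2\Big)^k\Big(\frac{1-P/s}2\Big)^{M-k}.$$
It is within $s/\sqrt M\le1/s$ of $\phi\circ P$. Its degree is at most $sM$, and its $\|\cdot\|_*$ norm is at most $(1+s)(1+e^s/s)^M\le(1+s)e^{sM}$.

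(iii) For $\mathcal H$, truncate the tensor series of $f$ at degree $M$. By (3.1) and Cauchy–Schwarz, the error is at most $CsM^{-1/4}$, and the truncation has $\|\cdot\|_*\le s$. Take $M=\lceil C^4s^8\rceil$.

For $\mathcal V$, apply (ii) with parameter $s^2$ to each neuron $\sigma(\langle w,\tilde x\rangle)$, and integrate against the measure representing $f$.

(iv) We first show that, for all $s\ge2$, every member of $\mathcal N_l$ is within $1/s$ of $\mathcal P(s^{C_l})$, where $C_l$ depends only on $l$ and $A$. This is clear for $l=0$.

Consider $\sum_ib_i\sigma(g_i)\in\mathcal N_{l+1}$. By induction, approximate each $g_i$ within $1/(2As)$. The approximants are bounded by $A^l+1$. Apply (ii) to each of them, with a sufficiently large fixed power of $s$ as the parameter, and sum with weights $b_i$. This completes the induction.

So $c$ is within $1/(5s)$ of a polynomial $P_1$. By (iii) and (ii), $u(\psi(f))$ is within $1/(5s)$ of a polynomial $P_2$. Both lie in $\mathcal P(s^{C''})$ for some $C''=C''(h,A)\ge1$. Their product lies in $\mathcal P(2s^{C''})$ and is within $1/(2s)$ of $u(\psi(f))c$. Applying (i) to the product gives the result. ∎

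### C.3 Proof of Lemma B.3

The weights $\mu_\tau(x)$ are polynomials in $\tau$, so $F$ extends to complex $\tau$. We claim that $|F(\tau)|\le Ct$ for $|\tau|\le1$.

For $\mathcal H$, the reproducing property gives
$$|F(\tau)|^2\le t^2\sum_{x,x'}\mu_\tau(x)\mu_{\bar\tau}(x')\kappa(x,x').$$
The kernel depends only on the coordinatewise product of the two sign vectors. On the group $\{\pm1\}^{2D}$, the convolution of $\mu_\tau$ and $\mu_{\bar\tau}$ is the probability measure $\mu_{|\tau|^2}$. The double sum is therefore at most $1$.

For $\mathcal V$, it suffices to treat one neuron. Its preactivation has the form $a(\xi)+b(\zeta)\in[-1,1]$. On this interval, $\sigma$ agrees with a fixed continuous, piecewise linear, $2\pi$-periodic function, whose Fourier coefficients are absolutely summable. So the neuron is a combination, of total weight at most $C$, of products $\chi(\xi)\chi'(\zeta)$ with $|\chi|=|\chi'|=1$. For each product, Walsh expansion and Parseval's identity give
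$$\Big|\int\chi(\xi)\chi'(\zeta)\,d\mu_\tau\Big|=\Big|\sum_{S\subseteq[D]}\tau^{|S|}\,\widehat\chi(S)\,\widehat{\chi'}(S)\Big|\le1.$$
This proves the claim.

By Cauchy's estimate, every Taylor coefficient of $F$ has magnitude at most $Ct$. The first inequality follows. For the second, truncate $F$ at a degree of order $\log t$, chosen so that the remainder and its second derivative are bounded by $1$ on $[-\frac12,\frac12]$. Then apply (A.2) to the truncation. ∎

### C.4 Proof of Lemma B.4

Let $U_t=W^{(t)}-W^{(0)}$ and $\Phi(x)=\nabla_Wf_{W^{(0)}}(x)$, so that $\|\Phi(x)\|_F\le1$. For $t\le T$, each row of $U_t$ has norm at most $\omega:=T/\sqrt m$.

Let $\nu(x)$ be the fraction of neurons with $|\langle w_r^{(0)},\tilde x\rangle|\le\omega$. For fixed $x$, we have $\mathbb E\nu(x)\le\omega$. Only these neurons can change their activation at $x$. Since $f_{W^{(0)}}=0$,
$$\|\nabla_Wf_{W^{(t)}}(x)-\Phi(x)\|_F\le\sqrt{\nu(x)},\qquad|f_{W^{(t)}}(x)-\langle\Phi(x),U_t\rangle|\le T\nu(x).\tag{C.1}$$
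The gradient step of the linearized model,
$$\mathcal M(U)=U+\frac1n\sum_{i=1}^n\big(y_i-\psi(\langle\Phi(x_i),U\rangle)\big)\Phi(x_i),$$
is nonexpansive by Appendix A. From (C.1),
$$\mathbb E\|U_{t+1}-\mathcal M(U_t)\|_F\le T\omega+\sqrt\omega.$$

We now embed the kernel iterates in the same parameter space. Define the deterministic function
$$\theta_t(w)=\sum_{i<t}\mathbb E_{\mathcal D}\big[(y-\psi(g_i(x)))\,\sigma'(\langle w,\tilde x\rangle)\,\tilde x\big],$$
and let $V_t$ have rows $a_r\theta_t(w_r^{(0)})/\sqrt m$. For fixed $x$, the quantity $\langle\Phi(x),V_t\rangle$ is an average of $m/2$ independent variables, each bounded by $T$ and with mean $g_t(x)$. Hence
$$\mathbb E|\langle\Phi(x),V_t\rangle-g_t(x)|\le2\omega.\tag{C.2}$$
Also,
$$V_{t+1}=V_t+\mathbb E_{\mathcal D}\big[(y-\psi(g_t(x)))\Phi(x)\big].$$
Replacing this expectation by the sample average costs at most $n^{-1/2}$ in expected norm. With (C.2), this gives
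$$\mathbb E\|V_{t+1}-\mathcal M(V_t)\|_F\le2\omega+n^{-1/2}.$$

Since $U_0=V_0=0$ and $\mathcal M$ is nonexpansive, the errors add:
$$\mathbb E\|U_t-V_t\|_F\le T\big(3T\omega+\sqrt\omega+n^{-1/2}\big).$$
Using (C.1) and (C.2) once more,
$$\mathbb E\sum_{t\le T}\mathbb E_x|f_{W^{(t)}}(x)-g_t(x)|\le CT^2\big(T\omega+\sqrt\omega+n^{-1/2}\big)\le\delta/T,$$
where the last step uses the conditions on $m$ and $n$. The lemma follows from Markov's inequality. ∎
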